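\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RU}{\bar R_{\text{UComp}}}
\newcommand{\RM}{\bar R_{\text{UCompM}}}
\newcommand{\RD}{\bar R^{p_e}_{\text{DUCompM}}}
\newcommand{\RI}{\tilde R^{p_e}_{\text{DUCompM}}}

\begin{document}

\title{On the Redundancy of Distributed Identical\\ Exponential-Family Sources: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two separated sources share an unknown $d$-dimensional parameter. A sequence of length $n$ from one of them is compressed for a decoder that holds a sequence of length $m$ from the other, which the encoder never sees. Beirami and Fekri stated that, with error probability $p_e$, the minimax redundancy exceeds that of a prefix code with shared memory by at most $\frac d2\log(1+\frac2d\ln\frac1{p_e})+O(\frac1m+\frac1n)$ bits. We give a short, elementary proof for all $n$, $m$ and $p_e$ when the parameter ranges over a compact set, with nonempty interior, in a regular exponential family. This covers memoryless and Markov sources whose probabilities are bounded away from zero. As in the original definition, the distributed code need not be prefix-free. The proof rests on the fact that ranking sequences by probability requires only the direction of the natural parameter. If the decoder must also recognize the end of the codeword, we show that the bound still holds for $p_e\ge C/n$, that it always holds up to an additive constant, and that it can fail for exponentially small $p_e$.
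\end{abstract}

\section{Introduction}
\label{sec:intro}

A receiver often collects data from several senders that cannot coordinate. When their outputs are correlated symbol by symbol, the Slepian-Wolf theorem~\cite{SW} shows that the lack of coordination costs no rate. Mirrors of one server present a different situation. Their outputs may be independent given a common model, so that data from one mirror helps only by teaching the receiver that model.

Beirami and Fekri~\cite{BF} formalized this situation. Their main result~\cite[Theorem~4]{BF} bounds the price of hiding the receiver's memory from the encoder by
\[
\F(d,p_e)=\frac d2\log\Big(1+\frac{2}{d\log e}\log\frac1{p_e}\Big)
\]
bits, up to a vanishing term. Their argument is given as a sketch. It approximates the conditional law of one maximum likelihood estimate given the other by a Gaussian, finds the smallest confidence ellipsoid, computes its Jeffreys measure, approximates a quantile of the Gamma distribution, and partitions the parameter space into such ellipsoids. The bound was extended to correlated parameters in~\cite{BFcorr}, and strictly lossless codes for that model were studied further in~\cite{BFside}. We know of no other proof.

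In this paper, we prove the bound for compact parameter sets in regular exponential families without any of these steps. A Chernoff bound confines the parameter to a cube containing about $L^d$ points of the usual grid of spacing $n^{-1/2}$, and the bound to be proved is at least $d\log L$ minus a constant. A code that sends the \emph{rank} of the sequence needs only the ray through the parameter. Every such ray leaves the cube through its surface, which has only about $L^{d-1}$ grid points. The spare $\log L$ bits grow as $p_e\to0$ and absorb every constant.

This code is not prefix-free, which the definition in~\cite{BF} permits. We also examine the effect of a prefix condition. The bound survives when $p_e\ge C/n$, but not for every $p_e=o(1)$.

The ingredients have a history. Two-part codes on a grid of spacing $n^{-1/2}$ go back to Rissanen~\cite{Ris}. Sending a residue that the decoder resolves with its side information is the coset method of~\cite{PR}; see also the modulo quantizer of~\cite{MJST}. The invariance of ranks under tilting was developed in~\cite{tilt,mismatch}. Kosut and Sankar~\cite{KS}, Beirami and Fekri~\cite{BFone}, and Iri and Kosut~\cite{IK} showed that universal codes without a prefix condition pay for fewer parameters. Their results, which concern coding without side information, are the closest to our key step. Shortening a code by giving up on some sequences is the idea of~\cite{Han,KPV}. What we add is the passage to the surface of a cube, the resulting proof, and the analysis of the prefix condition.

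Sec.~\ref{sec:background} fixes the notation and assumptions, and Sec.~\ref{sec:setup} defines the redundancies. The results are stated in Sec.~\ref{sec:results}, discussed in Sec.~\ref{sec:discussion}, and proved in Sec.~\ref{sec:analysis}. The proof of the theorem of~\cite{BF} consists of Secs.~\ref{sec:prelim} and~\ref{sec:main} alone. Sec.~\ref{sec:conclusion} concludes.

\section{Background Review}
\label{sec:background}

Let $\A$ be a finite alphabet, and let $\mu_\theta$ be the law of the source with parameter $\theta$. We write $H_n(\theta)$ for the entropy of $X^n\sim\mu_\theta$, $\log$ for the binary logarithm, and $|\cdot|$ for the maximum norm on $\mathbb R^d$. The regularity conditions are left implicit in~\cite{BF}, where the examples are memoryless and Markov sources. We use the following ones.

\begin{definition}
A family $\{\mu_\theta\}_{\theta\in\mathbb R^d}$ is a \emph{regular exponential family} if there are statistics $T(x^n)\in[0,n]^d$ and a smooth function $\psi$ with positive definite Hessian such that
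\begin{equation}
\log\mu_\theta(x^n)=\theta\cdot T(x^n)-n\psi(\theta)+O(1)
\label{eq:exp}
\end{equation}
and $\mu_\theta(x^n)$ is exponentially small in $n$, both uniformly in $x^n$ and in $\theta$ on bounded sets.
\end{definition}

For memoryless sources on $\{0,\dots,d\}$, take $\theta_a=\log(p_a/p_0)$ and let $T$ count the nonzero symbols. For stationary Markov sources of a fixed order with positive transition probabilities, let $T$ count the pairs (context $s$, next symbol $a\ne0$). Give each transition the weight $2^{\theta_{s,a}}$, with $\theta_{s,0}=0$, and let $2^{\psi(\theta)}$ and $v$ be the Perron eigenvalue and eigenvector of this matrix. The probability of a transition $s\to s'$ is its weight times $2^{-\psi(\theta)}v(s')/v(s)$, and the product telescopes to~\eqref{eq:exp}. All positive transition laws arise in this way, and $\psi$ has positive definite Hessian~\cite[Lemma~4.1, Examples~1 and~2]{HW}.

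Unless stated otherwise, the family is a regular exponential family and $\theta$ ranges over a compact set $\Theta$ with nonempty interior. The positive constants $C$ and $c$ may change from line to line. They depend on the family and on $\Theta$, but never on $\theta$, $n$, $m$ or $p_e$.

\begin{definition}
An \emph{almost lossless code} consists of an encoder $f:\A^n\to\{0,1\}^*$ and a decoder that maps $(f(x^n),y^m)$ to a sequence or declares failure. For every $\theta\in\Theta$ and independent $X^n,Y^m\sim\mu_\theta$, the decoder must return $X^n$ with probability at least $1-p_e$.

The code is \emph{instantaneous} if, for each $y^m$, the codewords of the sequences decoded correctly with $y^m$ form a prefix-free set.
\end{definition}

\section{Problem Setup}
\label{sec:setup}

The encoder observes $X^n$, and the decoder has stored $Y^m$. The redundancy of a code at $\theta$ is its expected length minus $H_n(\theta)$. Its minimax redundancy is the infimum over codes of the supremum over $\Theta$. We compare the three strategies of~\cite{BF}.
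\begin{itemize}
\item UComp ignores $Y^m$ and makes no errors. Its minimax redundancy is $\RU(n)$.
\item UCompM makes $Y^m$ available at both ends and makes no errors. Its minimax redundancy is $\RM(n,m)$.
\item DUCompM uses an almost lossless code. Its minimax redundancy is $\RD(n,m)$, and we write $\RI(n,m)$ when only instantaneous codes are allowed.
\end{itemize}
The definition of an almost lossless code in~\cite{BF} has no prefix condition. The values given there for the first two strategies are those of real-valued lengths obeying Kraft's inequality (for each $y^m$, in UCompM). We follow both conventions. The quantity $\RI$ allows a comparison with a prefix condition on both sides.

\section{Performance Evaluation:\\ Bounds on the Minimax Redundancy}
\label{sec:results}

Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $\Theta$ be a compact set with nonempty interior in a regular exponential family. There is $p_*>0$ such that, for all $n,m\ge1$ and $0<p_e\le p_*$,
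\begin{equation}
\RD(n,m)\le\RM(n,m)+\F(d,p_e).
\label{eq:main}
\end{equation}
For $p_*<p_e<1$, the inequality holds with $C/n$ added to the right side.
\end{theorem}

Since~\cite{BF} takes $p_e(n)=o(1)$, inequality~\eqref{eq:main} already gives \cite[Theorem~4]{BF} for these families, without the term $O(\frac1m+\frac1n)$. The second assertion covers fixed error probabilities as well.

For instantaneous codes we have a positive and a negative result.

\begin{theorem}
\label{thm:inst}
Under the same assumptions, for all $n,m\ge1$ and $0<p_e<1$,
\[
\RI(n,m)\le\RM(n,m)+\F(d,p_e)+C-cnp_e .
\]
In particular, \eqref{eq:main} holds for instantaneous codes whenever $np_e\ge C/c$.
\end{theorem}

\begin{proposition}
\label{prop:false}
There are a compact set $\Theta$ of memoryless sources on $256$ symbols, with nonempty interior and $d=255$, and a number $\gamma>0$ such that, for $p_e=e^{-\gamma n}$, $m=n^2$ and all large $n$,
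\[
\RI(n,m)\ge\RM(n,m)+\F(d,p_e)+30 .
\]
\end{proposition}

\section{Discussion on the Results}
\label{sec:discussion}

Theorem~\ref{thm:main} has a short proof because it has slack. Our code has redundancy at most $\frac{d-1}2\log[(1+\frac nm)(1+\ln\frac1{p_e})]+C$, whereas the right side of~\eqref{eq:main} carries the factor $\frac d2$. Hence, nothing has to be computed to better than an additive constant. We do not track these constants, so the results do not certify the numerical curves of~\cite{BF} at particular lengths.

By Proposition~\ref{prop:false}, no proof can give the bound for every $p_e=o(1)$ under a prefix condition. The obstruction is that ellipsoids pack poorly in high dimension, so the partition in the original sketch has a cost. For instantaneous codes with $np_e<C/c$, we prove the bound only up to an additive constant. The gain $cnp_e$ in Theorem~\ref{thm:inst} comes from spending the error allowance on short codewords, not from the memory.

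Sec.~\ref{sec:other} relaxes the assumptions in two directions. It treats memoryless sources on the whole closed simplex for small $p_e$, and non-exponential families that satisfy the usual estimation bounds and an anticoncentration condition. We claim nothing for Markov families whose transition probabilities approach zero.

\section{Technical Analysis}
\label{sec:analysis}

\subsection{Two Preliminary Estimates}
\label{sec:prelim}

Fix a closed cube $K\supseteq\Theta$. Let $\hat\theta_X$ maximize $\lambda\cdot T(X^n)-n\psi(\lambda)$ over $\lambda\in K$, and define $\hat\theta_Y$ from $Y^m$ in the same way. The first lemma collects standard facts.

\begin{lemma}
\label{lem:est}
Let $\theta\in\Theta$ and $X^n\sim\mu_\theta$.
\begin{enumerate}
\item[(a)] $\PP\{\sqrt n\,|\hat\theta_X-\theta|>s\}\le Ce^{-cs^2}$ for all $s\ge0$.
\item[(b)] If $\lambda$ is a function of $X^n$ with $|\lambda-\hat\theta_X|\le n^{-1/2}$, then $\E\log(1/\mu_\lambda(X^n))\le H_n(\theta)+C$.
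\item[(c)] For fixed $\lambda\in K$, the divergence on $\A^n$ satisfies $D(\mu_\theta\|\mu_\lambda)\le C(1+n|\lambda-\theta|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $S=T(X^n)-n\nabla\psi(\theta)$ and $Z=|S|/\sqrt n$. For $u$ in a bounded set, \eqref{eq:exp} gives
\begin{equation}
\log\frac{\mu_{\theta+u}(X^n)}{\mu_\theta(X^n)}=u\cdot S-nB(u)+O(1),
\label{eq:lr}
\end{equation}
where $B(u)=\psi(\theta+u)-\psi(\theta)-u\cdot\nabla\psi(\theta)$ lies between $c|u|^2$ and $C|u|^2$.

The likelihood ratio has mean one, so $\E\,2^{u\cdot S}\le C2^{Cn|u|^2}$ for $|u|\le1$. As $Z\le C\sqrt n$, Chernoff's bound with $u=\pm\epsilon s n^{-1/2}e_i$ and a small constant $\epsilon$ gives $\PP\{Z>s\}\le Ce^{-cs^2}$ for all $s$. In particular, $\E Z^2\le C$.

For $u=\hat\theta_X-\theta$, maximality gives $u\cdot S\ge nB(u)\ge cn|u|^2$. Thus $\sqrt n\,|\hat\theta_X-\theta|\le CZ$, which proves~(a).

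Finally, for $\lambda$ within distance $1$ of $K$, \eqref{eq:lr} gives
\[
\log\frac{\mu_\theta(X^n)}{\mu_\lambda(X^n)}\le C\big(1+Z^2+n|\lambda-\theta|^2\big).
\]
Taking expectations proves~(c). It also proves~(b), where $\sqrt n\,|\lambda-\theta|\le1+CZ$.
\end{proof}

The benchmark is needed only up to a constant. The chain-rule step below is the one used in~\cite[Lemma~1]{BF}.

\begin{lemma}
\label{lem:bench}
$\RM(n,m)\ge\frac d2\log(1+\frac nm)-C$.
\end{lemma}

\begin{proof}
The left side is nonnegative, so assume $n\ge m$. Draw $\theta$ uniformly from a cube in $\Theta$ with side $c/\sqrt m$ and center $\theta_0$. By Kraft's inequality, the average redundancy of any code is at least
\[
I(\theta;X^n|Y^m)\ge I(\theta;X^n)-I(\theta;Y^m).
\]
Lemma~\ref{lem:est}(c) on $\A^m$ gives $I(\theta;Y^m)\le\E D(\mu_\theta\|\mu_{\theta_0})\le C$. Lemma~\ref{lem:est}(a) gives $\E|\theta-\hat\theta_X|^2\le C/n$. Since the Gaussian maximizes entropy, $h(\theta|X^n)\le\frac d2\log(C/n)$, while $h(\theta)=d\log(c/\sqrt m)$. Therefore, $I(\theta;X^n)\ge\frac d2\log\frac nm-C$.
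\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} for Small $p_e$}
\label{sec:main}

Let $C_0\ge1$ be a large constant, and set
\[
t=1+\ln\frac1{p_e},\quad
L=\Big\lceil C_0\sqrt{t\big(1+\tfrac nm\big)}\,\Big\rceil,\quad
\rho=\frac L{\sqrt n}.
\]
Since $\F(d,p_e)\ge\frac d2\log(t/d)$, Lemma~\ref{lem:bench} gives
\begin{equation}
\RM(n,m)+\F(d,p_e)\ge d\log L-C.
\label{eq:budget}
\end{equation}
We construct a code with redundancy at most $(d-1)\log L+C$. Its codeword has three parts, of which the first two have fixed lengths.

\emph{1) The cube.} Let $j=\lfloor\hat\theta_X/\rho\rfloor\in\mathbb Z^d$, so that $\hat\theta_X$ lies in $Q=\rho(j+[0,1]^d)$. The encoder sends $j$ modulo $3$, which takes $3^d$ values.

If $|\hat\theta_X-\hat\theta_Y|\le\rho$, each coordinate of $j$ is within $1$ of that of $\lfloor\hat\theta_Y/\rho\rfloor$, and the decoder recovers $Q$. Both $\rho\sqrt n$ and $\rho\sqrt m$ are at least $C_0\sqrt t$. By Lemma~\ref{lem:est}(a), for $C_0$ large enough,
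\begin{equation}
\PP\{|\hat\theta_X-\hat\theta_Y|>\rho\}\le2Ce^{-cC_0^2t/4}\le e^{-t}\le p_e/2.
\label{eq:err}
\end{equation}

\emph{2) The direction.} Move from $\hat\theta_X$ directly away from the origin until reaching the surface of $Q$, at a point $\xi$. Then $\hat\theta_X=\beta\xi$ with $0<\beta\le1$. (If $\hat\theta_X=0$, it is a corner of $Q$; take $\xi=0$ and $\beta=1$.) Round $\xi$ to a nearest point $g$ of the grid $n^{-1/2}\mathbb Z^d$. The faces of $Q$ lie in grid hyperplanes, so $g$ is also on the surface. The encoder sends the position of $g$ relative to $Q$, which takes at most $2d(L+1)^{d-1}$ values.

\emph{3) The rank.} List $\A^n$ in decreasing order of $g\cdot T$, breaking ties lexicographically, and let $r$ be the position of $x^n$. The encoder sends the $r$th string of $\emptyset,0,1,00,01,\dots$, whose length is $\lfloor\log r\rfloor$.

A decoder that recovers $Q$ recovers $g$ and then $x^n$. By~\eqref{eq:err}, the code is almost lossless.

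To bound $r$, put $\lambda=\beta g$, so that $|\lambda-\hat\theta_X|\le n^{-1/2}$. The decoder never learns $\lambda$, but $\lambda\cdot T$ and $g\cdot T$ order the sequences in the same way. By~\eqref{eq:exp}, each of the first $r$ sequences therefore has $\mu_\lambda$-probability at least $c\mu_\lambda(x^n)$. Hence, $r\le C/\mu_\lambda(x^n)$, and Lemma~\ref{lem:est}(b) gives $\E\log r\le H_n(\theta)+C$. Adding the three parts,
\begin{equation}
\RD(n,m)\le(d-1)\log L+C.
\label{eq:cost}
\end{equation}
By~\eqref{eq:budget} and~\eqref{eq:cost}, inequality~\eqref{eq:main} holds once $\log L$ exceeds a constant. Since $L\ge\sqrt{\ln(1/p_e)}$, this is so for all $p_e\le p_*$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:inst} and the Case $p_e>p_*$}
\label{sec:inst}

Keep part~1 of the code. In part~2, send a grid point $g\in Q$ nearest to $\hat\theta_X$, which takes at most $(L+1)^d$ values. In part~3, send the Shannon codeword of $x^n$ for $\mu_g$. For each $y^m$, the decoder reads a header of fixed length followed by a word of a prefix code, and it declares failure on any other string. The code is thus instantaneous. Its error probability is at most $p_e/2$, and its redundancy is at most $d\log L+C$ by Lemma~\ref{lem:est}(b). Every codeword has length at least $cn-C$, because $\mu_g(x^n)$ is exponentially small.

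We now spend the other half of the error allowance. Partition $\A^n$ into at most $(n+1)^d$ classes according to $\lfloor T\rfloor$. By~\eqref{eq:exp}, probabilities within a class differ by at most a constant factor. Form a set $W$ by taking $\lfloor\epsilon p_eN\rfloor$ sequences from each class, where $N$ is the size of the class and $\epsilon$ is a small constant. For all $\theta\in\Theta$,
\[
cp_e-C(n+1)^d2^{-cn}\le\mu_\theta(W)\le p_e/2.
\]
For $x^n\in W$, send the single bit $1$, on which the decoder declares failure. Otherwise, send $0$ followed by the old codeword. The code remains instantaneous and errs with probability at most $p_e$. Its expected length drops by at least $(cn-C)\mu_\theta(W)-1$, which is at least $cnp_e-C$ with new constants. Together with~\eqref{eq:budget}, this proves Theorem~\ref{thm:inst}.

For $p_e>p_*$, we have $C-cnp_e\le C'/n$ for a suitable constant $C'$. As $\RD\le\RI$, the second assertion of Theorem~\ref{thm:main} follows. \hfill$\square$

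\subsection{Proof of Proposition~\ref{prop:false}}

Let $k=256$, let $u$ be the uniform distribution, and put $\|v\|^2=k\sum_av_a^2$. Take $\Theta=\{p:\|p-u\|\le R\}$ for a small $R>0$, and let $\gamma=0.4R^2$. Fix an instantaneous code $f$.

Consider the types in the ball $U$ of radius $1.01R$ about $u$. Call two of them, possibly equal, \emph{close} if their distance is at most $1.01\sqrt3R$. Among any three, two are close, because
\[
\sum_{i<j}\|P_i-P_j\|^2\le3\sum_i\|P_i-u\|^2.
\]
This is the simplest case of Rankin's packing bound~\cite{Rankin}.

Given two close types, let $p\in\Theta$ be nearest to their midpoint. Both are within $0.885R$ of $p$. For small $R$, their divergences from $p$ are therefore at most $0.395R^2$ nats, and each type class has $\mu_p$-probability at least $(n+1)^{-k}e^{-0.395R^2n}$. By independence, there is a $y^m$ for which the incorrectly decoded sequences have $\mu_p$-probability at most $p_e$. They form a fraction at most $(n+1)^ke^{-0.005R^2n}$ of each of the two classes. Delete them from these classes, and do this for every close pair.

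Let $G$ be the set of remaining sequences with type in $U$. There are polynomially many pairs, and the type of $X^n$ leaves $U$ with exponentially small probability. Hence, $\PP\{X^n\notin G\}$ is exponentially small, uniformly over $\Theta$.

Among any three members of $G$, two are decoded correctly with a common $y^m$. Thus, at most two members of $G$ have codewords that are prefixes of a given infinite binary string. Writing $l(x^n)$ for the length of $f(x^n)$, we get $\sum_{G}2^{-l(x^n)}\le2$. The lengths $l(x^n)+2$ on $G$ and $8n+1$ off $G$ then satisfy Kraft's inequality, so
\[
\RI(n,m)\ge\RU(n)-2-o(1).
\]
For such a compact set of positive distributions, Clarke and Barron~\cite{CB} proved that
\[
\RU(n)=\frac d2\log\frac n{2\pi e}+\log\int_\Theta\sqrt{\det\mathcal I}+o(1),
\]
where $\mathcal I$ is the Fisher information. Since $\|\cdot\|$ is the Fisher metric at $u$, the integral is asymptotic to $\pi^{d/2}R^d/\Gamma(\frac d2+1)$ as $R\to0$. Also, $\F(d,p_e)=\frac d2\log(0.8R^2n/d)+o(1)$. Letting $n\to\infty$ and then $R\to0$, the difference $\RU(n)-\F(d,p_e)$ tends to
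\[
\frac d2\log\frac d{1.6e}-\log\Gamma\Big(\frac d2+1\Big),
\]
which exceeds $36$ for $d=255$.

Finally, coding with $\mu_{\hat\theta_Y}$ has redundancy $n\E B(\hat\theta_Y-\theta)\le Cn/m$ for memoryless sources. Hence, $\RM(n,n^2)\to0$, and the proposition follows for a small fixed $R$. \hfill$\square$

\subsection{Other Source Families}
\label{sec:other}

\emph{1) The closed simplex.} Inequality~\eqref{eq:main} also holds, for all $p_e$ below a constant, over the set of \emph{all} memoryless sources on $d+1$ symbols. Enlarging $\Theta$ preserves~\eqref{eq:budget}, so it suffices to prove~\eqref{eq:cost}.

Let $N_a$ be the symbol counts of $x^n$. The binomial Chernoff bound and the inequality $D(q\|p)\ge(\sqrt q-\sqrt p)^2$, in nats, show that $(\sqrt{N_a/n})_a$ satisfies Lemma~\ref{lem:est}(a) as an estimate of $(\sqrt{p_a})_a$. Hence, part~1 of the code conveys all the numbers $\lfloor\sqrt{N_a}/L\rfloor$ with $C$ bits. Send also a most frequent symbol, and relabel it $0$. Then send the rank of $x^n$ among the sequences consistent with this information, in decreasing order of maximum likelihood $\hat\mu$.

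Fix values of $N_2,\dots,N_d$, and put $s=N_0+N_1\ge n/(d+1)$. Among the listed sequences with these counts that come no later than $x^n$, let $z^n$ have the largest count $w\le s/2$ of the symbol $1$. With $h_2$ the binary entropy, the number of these sequences is at most
\[
\binom{n}{s,N_2,\dots,N_d}2^{sh_2(w/s)}
\le\frac{C}{\hat\mu(z^n)}\prod_{a\ge2}\frac1{\sqrt{N_a+1}},
\]
by Stirling's formula. Here $\hat\mu(z^n)\ge\hat\mu(x^n)\ge\mu_p(x^n)$ for every source $p$. The sum of $(N_a+1)^{-1/2}$ over the allowed values of $N_a$ is at most $2L$. The rank is therefore at most $CL^{d-1}/\mu_p(x^n)$, which gives~\eqref{eq:cost}.

\emph{2) Non-exponential families.} Consider any $d$-parameter family, defined within distance $1$ of $K$, that has a $K$-valued estimator satisfying the conclusions of Lemma~\ref{lem:est}. Suppose that
\[
\kappa_n=\sup_{g,\,b>0}\mu_g\{x^n:b\le\mu_g(x^n)<2b\}\longrightarrow0 .
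\]
This holds, for example, if $\log\mu_g(X^n)$ obeys a central limit theorem with diverging variance, uniformly in $g$. Then~\eqref{eq:main} holds for all $m$ and $p_e$ once $n$ exceeds a constant.

Indeed, at most $\sum_{i\ge0}\kappa_n/(2^ib)=2\kappa_n/b$ sequences have $\mu_g$-probability at least $b$. In the first code of Sec.~\ref{sec:inst}, replace the Shannon codeword by the rank under $\mu_g$. The redundancy is then at most $d\log L+C+\log\kappa_n$, and~\eqref{eq:budget}, which uses only Lemma~\ref{lem:est}, finishes the proof. This saving is the familiar one for codes without a prefix condition~\cite{SV}.

\section{Conclusion}
\label{sec:conclusion}

For compact parameter sets in regular exponential families, we proved the Beirami-Fekri bound with a code of three parts: a residue modulo $3$, a grid point on the surface of a cube, and a rank. The direction of the parameter is one dimension cheaper to describe than the parameter itself, and this saving replaces the sharp asymptotics of the original argument. Under a prefix condition at the decoder, the bound holds for $p_e\ge C/n$ and can fail for exponentially small $p_e$.

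\end{document}
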